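# Coplanarity and the Tightness of Relaxed Partial Matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

The semidefinite relaxation QAM-SDP of Kezurer, Kovalsky, Basri and Lipman matches $k$ out of $n$ points of two shapes. We ask what follows when it reports a perfect score on Euclidean point sets: do the shapes have congruent parts with $k$ points?

The answer depends on coplanarity. Fix the dimension, and let $k$ be at least a fixed fraction of $n$. Suppose that in one shape only boundedly many points are equidistant from any of its points, and at most $h$ lie on any hyperplane. The other shape is arbitrary. We prove that there are congruent parts with $k-O(h^2/n)$ points, and we construct shapes in $\mathbb R^3$ that attain this error. Under these assumptions, the number of coplanar points at which the relaxation begins to report false congruences in $\mathbb R^3$ is therefore of order $\sqrt n$. We also prove that it recovers the largest congruences when few others compete with them.

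## 1. Introduction

Kezurer et al. [KKBL15] relax Quadratic Assignment Matching (QAM) to a semidefinite program, QAM-SDP. Their formulation has a free order $k$, and the program chooses which $k$ points of each shape to use. With their isometric functional the score is at most $k^2$, and an actual matching earns $k^2$ exactly when the matched parts are congruent.

The relaxation was usually tight in their experiments. However, a fractional solution involves no rigid motion, and it could conceivably earn $k^2$ by mixing fragments of unrelated congruences. This suggests a question: *by how many points can the relaxation overestimate the common part of two shapes?*

We bound the overestimate using two parameters of just one of the shapes. The first, $h$, bounds the number of points on a hyperplane. The second, $s$, bounds the number of points on a sphere centered at a point of the shape. In fixed dimension, a perfect score at order $k$ implies a congruence of order at least

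$$k-\left(\frac{2sn}{k}\right)^{O(1)}\frac{h^2}{k}.$$

Since orders are integers, the relaxation makes no error once the last term is below one. For shapes in general position this covers all orders above $n^{1-\epsilon}$, for large $n$ and some $\epsilon>0$ depending on the dimension. Thus almost all points may be outliers, and they need not be random.

For bounded $s$ and $n/k$ the error is $O(h^2/n)$, and we show that this is sharp in $\mathbb R^3$. In this regime, allowing a small multiple of $\sqrt n$ coplanar points never produces a false congruence, whereas allowing $54\sqrt n$ can.

## 2. Previous work

**Exactness of matching relaxations.** Aflalo et al. [ABK15] prove exactness of the doubly-stochastic relaxation for isomorphic and nearly isomorphic graphs under a spectral condition. Dym and Lipman [DL17] prove exact recovery, including symmetries, for a semidefinite relaxation of Procrustes matching on generic congruent shapes. Proposition 2 is modeled on their statement. Ling [Lin24] gives a signal-to-noise condition for a semidefinite relaxation of quadratic assignment. All these results concern full matchings.

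**Partial matching.** Treating matchings as cliques of a compatibility graph goes back to Ambler et al. [ABB\*75]. Lusk and How [LH24] relax a weighted version of this clique problem to an SDP and observe tightness empirically. Hur and Khoo [HK23] analyze a different partial matching method under a probabilistic model. We know of no earlier worst-case geometric error bound for QAM-SDP with $k<n$.

**The theta function.** Our certificates are dual solutions for the theta function of Lovász [Lov79]. The recursion over neighborhoods in Lemma 1 follows an idea used for graphs without large cliques; see Alon and Kahale [AK98]. Building a dual certificate from a convergent series is familiar from matrix completion [CR09]. Our lower bound adapts the parity obstruction of overfull graphs in edge coloring. The main difficulty here is to make the additive error smaller than one while the cliques have size proportional to $n$.

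## 3. Problem statement

Let $\mathcal P^1,\mathcal P^2\subset\mathbb R^d$ have $n$ points each. We call the elements of $V=\mathcal P^1\times\mathcal P^2$ *vertices*. For $a=(p,q)$ and $b=(p',q')$, the isometric functional is

$$W_{ab}=\exp\left(-\big(\|p-p'\|-\|q-q'\|\big)^2/\sigma^2\right),$$

where $\sigma>0$ is arbitrary. The QAM-SDP of integer order $k$ maximizes $\operatorname{tr}(WY)$ subject to

$$
\begin{gathered}
Y\succeq xx^T,\qquad x\in\operatorname{conv}\Pi_n^k,\qquad \operatorname{tr}Y=k,\qquad \mathbf 1^TY\mathbf 1=k^2,\\
0\le Y_{ab}\le\min\{x_a,x_b\},\qquad Y_{ab}=0\ \text{ if } a\ne b \text{ share a row or column}.
\end{gathered}\tag{1}
$$

Here $x\in\operatorname{conv}\Pi_n^k$ means that $x$, viewed as an $n\times n$ array, is nonnegative, has row and column sums at most one, and has total $k$. The constraints force $Y_{aa}=x_a$.

Two vertices are *compatible* if $\|p-p'\|=\|q-q'\|$. A set of pairwise compatible vertices is a *clique*, or *congruence*. Let $\omega$ be the largest size of a clique.

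A feasible solution is *perfect* if its value is $k^2$. Equivalently, $Y$ vanishes at all incompatible pairs. A clique $C$ gives the perfect solution $(\mathbf 1_C,\mathbf 1_C\mathbf 1_C^T)$ of order $|C|$, called its *lift*.

Throughout, $h,s\ge1$ are numbers such that:

- every hyperplane contains at most $h$ points of $\mathcal P^2$;
- every sphere centered at a point of $\mathcal P^2$ contains at most $s$ points of $\mathcal P^2$.

Rigid motions may reverse orientation. We write $J$ for an all-ones matrix and $\|\cdot\|$ for the Euclidean or operator norm.

## 4. Bounding the error of the relaxation

**Proposition 1** For every $d$ there is a constant $c$ such that, if QAM-SDP has a perfect solution of order $k$, then

$$\omega\ \ge\ k-\left(\frac{2sn}{k}\right)^{c}\frac{h^2}{k}.$$

In particular, if $(2sn/k)^ch^2<k$, then QAM-SDP attains $k^2$ if and only if the shapes have congruent $k$-point subsets.

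In general position we may take $h=d$ and $s=d+1$. The last condition then holds as soon as $k$ exceeds a constant multiple of $n^{1-1/(c+1)}$.

The proof constructs a dual certificate. We treat the small and the large cliques separately, combine them into an approximate certificate, and then correct its entries.

### 4.1. Certificates

A *certificate of level $\theta$* is a matrix $Z\succeq0$ that agrees with $\theta I-J$ at all compatible pairs, including the diagonal. For a perfect solution of order $k$,

$$0\le\operatorname{tr}(ZY)=\theta k-k^2,\tag{2}$$

so $k\le\theta$. We use only three geometric facts.

**(G1)** Each vertex is compatible with at most $\Delta=sn$ vertices. Indeed, given $(p,q)$ and $p'$, there are at most $s$ choices of $q'$.

**(G2)** A vertex outside a maximal clique is compatible with at most $h$ of its members. Indeed, a maximal clique consists of all vertices $(p',gp')$ for some rigid motion $g$. If $q\ne gp$ and $(p,q)$ is compatible with $(p',gp')$, then $gp'$ lies on the hyperplane bisecting $q$ and $gp$. Consequently, distinct maximal cliques share at most $h$ vertices.

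**(G3)** The matrix $\Phi_{ab}=\|p-p'\|^2-\|q-q'\|^2$, whose zeros are the compatible pairs, has rank at most $2d+2$. This follows by expanding the squares.

### 4.2. Rich cliques and light edges

Fix an integer $K$ with $\omega\le K\le n$, and put $\beta=2\Delta/K\ge2$. We write $A\lesssim B$ if $A\le\beta^{c'}B$ for a constant $c'$ depending only on $d$. Set

$$\varepsilon_0=(4\beta)^{-2^{d+2}},\qquad t=\varepsilon_0\Delta,\qquad r=\lceil 2/\varepsilon_0\rceil,\qquad \nu=\sqrt{rh/K}.$$

Thus $r\lesssim1$ and $t<K\lesssim t$. A parameter $0<\xi\le1/r$ will be chosen in Section 4.4, and the constants in $\lesssim$ will not depend on it. Until then we assume

$$\nu\le\xi^2.\tag{3}$$

This implies $t\ge1$ and $r^2h\le K$.

A maximal clique is *rich* if it has more than $t$ vertices. Each vertex lies in fewer than $r$ rich cliques. Otherwise, by (G2), the union of $r$ of them would have more than $rt-r^2h/2>\Delta$ vertices, contradicting (G1).

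A compatible pair of distinct vertices that lies in no rich clique is a *light edge*. The following lemma, proved in Appendix A, handles these edges.

**Lemma 1** There is a symmetric matrix $O\succeq-\frac K2I$ that equals $-1$ on light edges and $0$ on all other compatible pairs. For every vertex $a$ and rich clique $C$, it satisfies

$$\sum_b|O_{ab}|\lesssim K,\qquad \sum_{b\in C}|O_{ab}|\lesssim h.$$

We now pad every rich clique to size exactly $K$. Each added *dummy* vertex is compatible only with the members of its own padded clique. We extend $O$ by zeros.

Property (G2) persists for the padded cliques, and each vertex is now compatible with at most $D=\Delta+rK\lesssim K$ vertices. A certificate on the enlarged vertex set restricts to one on $V$. In the rest of this section, $C$ denotes a padded rich clique.

### 4.3. A spectral cutoff

Let $U$ have columns $u_C=\mathbf 1_C/\sqrt K$. Each vertex is in at most $r$ cliques, so Cauchy–Schwarz gives $\|U\|^2\le r$. For any vector $w$ it also gives

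$$\sum_{C:\ |C\cap\operatorname{supp}w|\le h}\langle u_C,w\rangle^2\le\nu^2\|w\|^2.\tag{4}$$

Hence $f_C=(U^TU-I)e_C$ has norm at most $\nu$. Its $C$-th coordinate is zero.

A certificate of level exactly $K$ must annihilate every $u_C$. Section 6 shows that this may be impossible, so we remove only the well-conditioned part of their span. Put $\lambda=\nu^2/\xi^2\le1/4$. Let $P$ project orthogonally onto the eigenspaces of $UU^T$ with eigenvalue greater than $\lambda$, and let $Q=I-P$.

For $0\le\tau\le\lambda$ we have $\tau\le4\lambda(\tau-1)^2$. Applying this to the eigenvalues of $U^TU$ yields

$$\|Qu_C\|\le2\sqrt\lambda\,\|f_C\|\le2\nu^2/\xi.$$

Call $\rho\in(0,\xi]$ *admissible* if $\|Qu_C\|\le\xi\rho$ for all $C$. In particular, $\rho=2\nu^2/\xi^2$ is admissible. The estimates below are uniform over admissible $\rho$. Define

$$G=Q+r\rho^2UU^T,\qquad \delta=Kr\rho^2,\qquad Z_0=KG+QOQ.$$

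Lemma 1 gives $Z_0\succeq\frac K2G$.

To measure how far $Z_0$ is from a certificate, we use a seminorm that depends only on entries at compatible pairs. For symmetric $M$, let $\|M\|_*$ be the maximum, over all $a$ and $C$, of

$$|M_{aa}|,\qquad \Big(D\sum_{b\sim a}M_{ab}^2\Big)^{1/2},\qquad \frac{\|(Mu_C)|_C\|}{\rho},\qquad \frac{|u_C^TMu_C|}{\rho^2}.\tag{5}$$

Here $b\sim a$ means that $b\ne a$ is compatible with $a$. The next two lemmas are proved in Appendix B.

**Lemma 2** Suppose $\xi\le\beta^{-c_0}$, where $c_0$ is a sufficiently large constant depending on $d$. Then every symmetric $E$ agrees at compatible pairs with a symmetric matrix $\widetilde E\succeq-6\|E\|_*G$.

**Lemma 3** The matrix $E=(K+\delta)I-J-Z_0$ satisfies $\|E\|_*\lesssim\xi K$.

### 4.4. Completing the certificate

*Proof of Proposition 1.* Take $\xi=\beta^{-c_1}$, with $c_1$ so large that $\xi\le1/r$, Lemma 2 applies, and Lemma 3 gives $\|E\|_*\le K/24$. If (3) holds, then

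$$Z=Z_0+\widetilde E\succeq\tfrac K4G\tag{6}$$

is a certificate of level $K+\delta$. For $\rho=2\nu^2/\xi^2$ we have $\delta=4r^3\xi^{-4}h^2/K$.

If (3) fails, then $\Delta\le\beta K\le\beta r^2\xi^{-8}h^2/K$. A certificate of level $\Delta$ always exists: put zeros at incompatible pairs and use diagonal dominance.

In both cases, (2) gives $k-K\le\beta^{c_2}h^2/K$ for a constant $c_2$ depending on $d$. We may assume $k>\omega$. Choose $K=\max\{\omega,\lceil k/2\rceil\}$. Then $k-\omega\le3(k-K)$ and $\beta\le(2sn/k)^2$, which proves the claim with $c=2c_2+3$. □

## 5. Recovering the congruences

Proposition 1 concerns the score. When few congruences are close to the largest size, the same certificate determines all optimal solutions.

**Proposition 2** For every $d$ there is a constant $c$ with the following property. Suppose that at most $\omega/(4h)$ inclusion-maximal congruences have size greater than $\omega-(2sn/\omega)^ch$. Then:

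1. There is no perfect solution of order greater than $\omega$.
2. The optimal solutions of order $\omega$ are exactly the convex combinations of lifts of largest congruences.
3. If the largest congruence is unique, its lift remains the unique optimum of order $\omega$ under all sufficiently small perturbations of the points.

*Proof* Take $K=\omega$ and $\xi$ as in Section 4.4. At least $n$ maximal cliques are needed to cover $V$, so the hypothesis forces $\beta^ch<K$. Thus (3) holds if $c$ is large.

Write a vector indexed by rich cliques as $y=y'+y''$, where $y'$ is its part on the cliques counted in the hypothesis. Every other rich clique has at least $\beta^ch$ dummies, so

$$\|Uy\|^2\ge(\beta^ch/K)\|y''\|^2.$$

The Gram matrix of the counted columns of $U$ has off-diagonal row sums at most $1/4$. Therefore $\|y'\|\le2\|Uy'\|\le2\|Uy\|+2\sqrt r\|y''\|$. For large $c$, these inequalities give

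$$U^TU\succeq\frac{\beta^ch}{17rK}I\succ\lambda I.$$

Hence $\ker Q$ is the range of $U$, and every $\rho\in(0,\xi]$ is admissible. The certificates (6) are positive semidefinite with bounded diagonal. Letting $\rho\to0$ along a subsequence gives a certificate $Z\succeq\frac K4Q$ of level $K$. This proves the first claim.

Let $Y$ be a perfect solution of order $K$, extended by zeros to the dummies. By (2), $QY=0$, so $Y=USU^T$ with $S\succeq0$. If $C$ has a dummy $a$, then $S_{CC}=KY_{aa}=0$. So $S$ is supported on the largest congruences.

Call a vertex *private* if it lies in exactly one largest congruence. Each largest congruence has at least $3K/4>h$ private vertices. By (G2), any two of them, $C$ and $C'$, contain incompatible private vertices $a$ and $b$. Then $S_{CC'}=KY_{ab}=0$. Thus $S$ is diagonal, and the trace constraint proves the second claim.

Finally, suppose $C$ is the only largest congruence, and put $Y^*=\mathbf 1_C\mathbf 1_C^T$. For a feasible $Y$ of order $K$, let $e$ be the sum of its entries at incompatible pairs. With constants now depending on the instance, $\operatorname{tr}(ZY)=O(e)$. The vectors in $\ker Q$ that vanish on dummies are the multiples of $\mathbf 1_C$. Hence $\sum_{a\notin C}Y_{aa}=O(e)$.

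By (1), the entries of $Y$ outside $C\times C$ then total $O(e)$. Those inside are at most one and total $K^2-O(e)$. It follows that

$$\sum_{a,b}|Y_{ab}-Y^*_{ab}|=O(e)=O\big(\operatorname{tr}W(Y^*-Y)\big).$$

So $Y^*$ remains the unique maximizer for every matrix sufficiently close to $W$. □

## 6. Sharpness in three dimensions

**Proposition 3** For all integers $\mu\ge m\ge200$ there are shapes in $\mathbb R^3$ with

$$n=11m\mu,\qquad h=22\mu,\qquad s=22,\qquad \omega=(4m+1)\mu,$$

for which QAM-SDP has a perfect solution of order

$$\omega+\Big\lfloor\frac{\mu}{64m}\Big\rfloor=\omega+\Big\lfloor\frac{h^2}{2816\,n}\Big\rfloor.$$

Here $\omega>n/3$, so for $\mu\ge64m$ the error matches Proposition 1 up to a constant factor. Taking $\mu=64m$ gives a false congruence with $h<54\sqrt n$. Keeping $m$ fixed gives an error proportional to $n$.

### 6.1. A planar configuration

Identify the plane with $\mathbb C$, and let $\Omega$ be the set of $m$-th roots of unity. Choose unit complex numbers $\tau_0,\tau_1,\tau_2$ and radii $r_{ij}\in(0,1)$, for $i=1,2$ and $j=1,\dots,4$, all algebraically independent over $\mathbb Q$. Choose $w_1,w_2$ with $w_1^2=-\tau_1/\tau_0$ and $w_2^2=\tau_2/\tau_0$. Define five sets of vertices:

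$$
\begin{aligned}
L_1&=\{(\zeta,2\zeta):\zeta\in\tau_1\Omega\},\qquad L_2=\{(2\zeta,\zeta):\zeta\in\tau_2\Omega\},\\
R&=\{((3+\bar\zeta)/2,\ (3-\zeta)/2):\zeta\in\tau_0\Omega\},\\
S_1&=\textstyle\bigcup_j\,(2+r_{1j}w_1\Omega)\times(1+r_{1j}\tau_0w_1\Omega),\\
S_2&=\textstyle\bigcup_j\,(1+r_{2j}w_2\Omega)\times(2-r_{2j}\tau_0w_2\Omega).
\end{aligned}
$$

Their first coordinates form one planar shape, and their second coordinates form the other. Consider the following $4m$ rigid motions:

$$
\begin{aligned}
f^1_\zeta(p)&=1-\zeta(\bar p-2)\quad(\zeta\in\tau_1\Omega), & g^1_\zeta(p)&=1+\zeta(p-2)\quad(\zeta\in\tau_0\Omega),\\
f^2_\zeta(p)&=2-\zeta(\bar p-1)\quad(\zeta\in\tau_2\Omega), & g^2_\zeta(p)&=2-\zeta(p-1)\quad(\zeta\in\tau_0\Omega).
\end{aligned}
$$

The clique of a motion $g$ is the set of all vertices $(p,gp)$. Appendix C verifies the following.

**Lemma 4** Each planar shape is a disjoint union of eleven regular $m$-gons. The cliques of the $f^i_\zeta$ partition $S_i\cup L_i$, and those of the $g^i_\zeta$ partition $S_i\cup R$. Each of these cliques has $4m$ vertices in $S_i$ and one further vertex. No clique is larger.

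### 6.2. A fractional matching

*Proof of Proposition 3.* Add the indicator vectors of the $4m$ cliques, with sign $+$ for $g^1,f^2$ and sign $-$ for $f^1,g^2$. By Lemma 4 the result is $v=\mathbf 1_{L_2}-\mathbf 1_{L_1}$. Cauchy–Schwarz gives $\sum_C\mathbf 1_C\mathbf 1_C^T\succeq vv^T/(4m)$. Subtracting $vv^T/(4m)$ and adding $\mathbf 1_{L_1\cup L_2}\mathbf 1_{L_1\cup L_2}^T/(4m)$, we obtain

$$Y^0=\sum_C\mathbf 1_C\mathbf 1_C^T+\frac1{2m}\big(\mathbf 1_{L_1}\mathbf 1_{L_2}^T+\mathbf 1_{L_2}\mathbf 1_{L_1}^T\big)\succeq0.$$

This matrix is supported on compatible pairs, because $|\zeta-2\zeta'|=|2\zeta-\zeta'|$ for unit complex numbers. The identity is a special case of Ivory's theorem on confocal conics.

Put $\epsilon=1/(32m)$. Let $\pi_a$ equal $1+2\epsilon$ on $L_1\cup L_2$, equal $1-\epsilon$ on $R$, and equal $1$ elsewhere. Set $Y^1_{ab}=\pi_a\pi_bY^0_{ab}$.

The diagonal of $Y^0$ is $1$ on $L_1\cup L_2$ and $2$ on $S_1\cup S_2\cup R$. Its off-diagonal entries are at most $2$ within $S_1\cup S_2$ and at most $1$ elsewhere. Hence $0\le Y^1_{ab}\le Y^1_{aa}$. On $S_i$, $R$ and $L_i$, the ratios of row sum to diagonal entry in $Y^1$ are respectively

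$$4m+1+\frac\epsilon2,\qquad 1+\frac{4m}{1-\epsilon},\qquad \frac32+\frac{4m}{1+2\epsilon}.$$

All three are at least $4m+1+1/(64m)$.

*The spatial shapes.* Take the Cartesian product of each planar shape with the set of heights $\{10\cdot2^j:1\le j\le\mu\}$. A vertical plane contains at most $22\mu$ points of the second shape, and any other plane contains at most $11m$. So we may take $h=22\mu$.

The planar shapes have diameter at most $6$, while the squared distances from one height to the different heights differ by at least $100$. A sphere centered at a point of the shape therefore meets only one level. No planar point is the center of a polygon, since the points are transcendental and the centers are rational. So we may take $s=22$.

A motion preserving the vertical direction is the product of a planar motion and a motion of the line. It matches at most $(4m+1)\mu$ points, and this number is attained. Any other motion maps each of the $11m$ vertical lines to a non-vertical line, which contains at most $22$ points of the second shape. It matches at most $242m$ points. Thus $\omega=(4m+1)\mu$.

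*The solution.* Place $Y=Y^1\otimes J_\mu$ on the vertices $((p,z),(q,z))$, with zeros elsewhere. It is positive semidefinite, is supported on compatible pairs, and satisfies $0\le Y_{ab}\le Y_{aa}$. For $k=\omega+\lfloor\mu/(64m)\rfloor$, each row sum is at least $k$ times the diagonal entry.

Increase the diagonal entries until equality holds in each row, and then scale to trace $k$. With $x=\operatorname{diag}Y$, we now have $Y\mathbf 1=kx$ and $\mathbf 1^TY\mathbf 1=k^2$. Cauchy–Schwarz for the form $Y$ gives $(u^Tx)^2\le u^TYu$ for every $u$, so $Y\succeq xx^T$.

Distinct vertices in the same row or column are incompatible. If $u$ is the indicator of a row or column, it follows that $u^TYu=u^Tx$, and so $u^Tx\le1$. Thus $(x,Y)$ satisfies (1) and is perfect. □

## 7. Limitations

The results concern exact Euclidean distances. The only statement about noise is the last part of Proposition 2, whose tolerance depends on the instance. The exponent $c$ has not been optimized, and the bounds are not informative at the problem sizes used in [KKBL15]. Sharpness is proved for $d=3$ with bounded $s$ and $n/k$.

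In fixed dimension, $\omega$ can also be computed in polynomial time by enumerating rigid motions. The propositions describe the strength of the relaxation, and do not give a faster algorithm.

## 8. Concluding remarks

For large overlaps and bounded $s$, the worst-case overestimate of QAM-SDP in $\mathbb R^3$ is of order $h^2/n$, up to rounding. The two bounds reflect the same phenomenon. Many large congruences can have a signed sum that cancels on almost all of their vertices. The lower bound exploits such a cancellation, and the spectral cutoff in the upper bound limits what it can gain.

It remains open whether the assumption on spheres can be removed, and how small the overlap can be for shapes in general position.

## References

[ABB\*75] Ambler A. P., Barrow H. G., Brown C. M., Burstall R. M., Popplestone R. J.: A versatile system for computer-controlled assembly. *Artificial Intelligence 6* (1975).

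[ABK15] Aflalo Y., Bronstein A., Kimmel R.: On convex relaxation of graph isomorphism. *Proc. Natl. Acad. Sci. 112* (2015).

[AK98] Alon N., Kahale N.: Approximating the independence number via the θ-function. *Mathematical Programming 80* (1998).

[CR09] Candès E. J., Recht B.: Exact matrix completion via convex optimization. *Found. Comput. Math. 9* (2009).

[DL17] Dym N., Lipman Y.: Exact recovery with symmetries for Procrustes matching. *SIAM J. Optim. 27* (2017).

[HK23] Hur Y., Khoo Y.: Robust point matching with distance profiles. arXiv:2312.12641 (2023).

[KKBL15] Kezurer I., Kovalsky S. Z., Basri R., Lipman Y.: Tight relaxation of quadratic matching. *Computer Graphics Forum 34*, 5 (2015).

[LH24] Lusk P. C., How J. P.: CLIPPER: Robust data association without an initial guess. arXiv:2402.07284 (2024).

[Lin24] Ling S.: On the exactness of SDP relaxation for quadratic assignment problem. Preprint (2024).

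[Lov79] Lovász L.: On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory 25* (1979).

## A. Light edges

*Proof of Lemma 1.* Put $\varepsilon_{j+1}=4\sqrt{\varepsilon_j}$, so that $\varepsilon_j=16(\varepsilon_0/16)^{2^{-j}}$. Put $B_0=0$ and $B_{j+1}=4+B_j/\sqrt{\varepsilon_j}$. We prove the following by induction on $j$.

*Claim.* Suppose $S\subset V$ has at most $\Delta$ vertices, contains no clique larger than $t$, and satisfies $\operatorname{rank}\Phi|_{S\times S}\le2j$. Then there is a matrix $H\succeq J$ on $S$ such that

$$H_{ab}=0\ \text{ for } a\sim b,\qquad H_{aa}\le\varepsilon_j\Delta,\qquad |H_{ab}|\le B_j\ \text{ for } a\ne b.$$

We first describe a construction used twice below. Let $F$ be a graph whose edges are compatible pairs, with adjacency matrix $A$. Suppose each neighborhood $F(a)$ carries a matrix $H^a$ as in the claim for $j$, extended by zeros. Put $\alpha=\sqrt{\varepsilon_j}\,\Delta\ge t\ge1$. Since $\sum_aH^a\succeq A^2$,

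$$\frac\alpha2I-A+\frac1{2\alpha}\sum_aH^a\ \succeq\ \frac1{2\alpha}(\alpha I-A)^2\ \succeq\ 0.$$

The diagonal entries on the left are at most $\alpha$. So the off-diagonal part $O_F$ of the left side satisfies

$$O_F\succeq-\alpha I,\qquad |(O_F)_{ab}|\le A_{ab}+\frac{B_j}{2\alpha}(A^2)_{ab}.\tag{7}$$

Moreover, $O_F=-A$ at compatible pairs.

For $j=0$, the set $S$ is a clique and $H=tI$ works. For the inductive step, suppose the rank is at most $2j+2$. Let $S_0$ consist of the vertices of $S$ compatible with all of $S$. This is a clique, so $|S_0|\le t$. Let $F$ be the graph of all pairs $a\sim b$ in $S\setminus S_0$.

For $a\in S\setminus S_0$, choose $b\in S$ with $\Phi_{ab}\ne0$. In the submatrix of $\Phi$ on $\{a,b\}\cup F(a)$, row $a$ and column $a$ are nonzero only at $b$. Elimination shows that its rank is $2+\operatorname{rank}\Phi|_{F(a)\times F(a)}$. Thus the induction hypothesis applies to every $F(a)$. Take

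$$H=2tI\ \oplus\ 2(\alpha I+O_F+J),$$

with blocks on $S_0$ and $S\setminus S_0$. Then $H\succeq2J\oplus2J\succeq J$, and $H_{ab}=0$ for $a\sim b$. Its diagonal entries are at most $4\alpha=\varepsilon_{j+1}\Delta$. By (7), its other entries have absolute value at most $B_{j+1}$. This proves the claim.

Now let $F$ be the graph of light edges. No $F(a)$ contains a clique larger than $t$, since that clique together with $a$ would lie in a rich clique. By (G3), the construction applies with $j=d+1$. Here $\alpha\le4\varepsilon_0^{2^{-d-2}}\Delta=K/2$ and $B_j\Delta/\alpha\lesssim1$.

Take $O=O_F$. A vertex has no light neighbors in a rich clique containing it, and at most $h$ in any other rich clique. Hence

$$\sum_{b\in C}A_{ab}\le h,\qquad \sum_{b\in C}(A^2)_{ab}\le\Delta h.$$

The full row sums of $A$ and $A^2$ are at most $\Delta$ and $\Delta^2$. The lemma follows from (7). □

## B. Correcting the certificate

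We first record how to approximate $P$. Write $P=U\varphi(U^TU)U^T$, where $\varphi(\tau)=1/\tau$ for $\tau>\lambda$ and $\varphi(\tau)=0$ otherwise. For $\tau\ge0$,

$$\tau\varphi(\tau)^2\le1/\lambda,\qquad \tau(\varphi(\tau)-1)^2\le(\tau-1)^2/\lambda.$$

Thus $U\varphi(U^TU)$ has norm at most $\xi/\nu$, and each of its columns is within $\xi$ of the corresponding column of $U$. Consequently,

$$U^Tw=y+z\quad\Longrightarrow\quad\|Pw-Uy\|\le\xi\|y\|_1+(\xi/\nu)\|z\|.\tag{8}$$

Since $\|U^Te_a\|_1\le r/\sqrt K$, it follows for any matrix $M$ that

$$\|(P-UU^T)e_a\|\le\frac{r\xi}{\sqrt K},\qquad \|MPe_a\|\le\frac r{\sqrt K}\Big(\max_C\|Mu_C\|+\xi\|M\|\Big).\tag{9}$$

We also use that the first two quantities in (5) are at most $\sqrt D\,\|Me_a\|$, and that $\nu,\rho\le\xi$.

*Proof of Lemma 2.* We may assume that $E$ vanishes at incompatible pairs and that $\|E\|_*=1$. Its absolute row sums are at most $2$, so $\|E\|\le2$. Decompose

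$$Eu_C=\gamma_Cu_C+b_C+o_C,$$

where $b_C\perp u_C$ is supported on $C$, and $o_C$ is supported outside $C$. By (5), $|\gamma_C|\le\rho^2$ and $\|b_C\|\le\rho$. By (G2) and Cauchy–Schwarz,

$$\|o_C\|^2\le\frac hK\sum_{a\in C}\sum_{b\notin C}E_{ab}^2\le\frac hD\le\nu^2.$$

In particular, $\|Eu_C\|\le\rho+\nu\le2\xi$.

Let $B$ have columns $b_C$, and let $\Gamma=\operatorname{diag}(\gamma_C)$. Each row of $B$ has at most $r$ nonzero entries, so $\|B\|\le\sqrt r\rho$. Define the linear map

$$\Lambda(E)=QEQ+QBU^T+UB^TQ+U\Gamma U^T.$$

For every vector $w$,

$$|w^T\Lambda(E)w|\le2\|Qw\|^2+2\sqrt r\rho\,\|Qw\|\,\|U^Tw\|+\rho^2\|U^Tw\|^2\le3\,w^TGw.\tag{10}$$

We show that $\|E-\Lambda(E)\|_*\lesssim\xi$ by checking the quantities in (5).

*First and second quantities.* Write $U^TEe_a=y+z$, where $y$ holds the coordinates with $C\ni a$. Then $y=(B^T+\Gamma U^T)e_a$ and $\|y\|_1\le2r/\sqrt K$. Applying (4) to the off-diagonal part of $Ee_a$ gives $\|z\|\le\nu/\sqrt D$. Now

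$$(E-\Lambda(E))e_a=(PEe_a-Uy)+QEPe_a+UB^TPe_a-QBU^Te_a.$$

Each term has norm $\lesssim\xi/\sqrt K$. For the first this follows from (8), for the next two from (9), and for the last from the bound on $\|B\|$.

*Third quantity.* Using $U^Tu_C=e_C+f_C$, we have

$$\Lambda(E)u_C-(\gamma_Cu_C+b_C)=QEQu_C-Pb_C+QBf_C+UB^TQu_C+U\Gamma f_C.$$

Since $b_C\perp u_C$, inequality (4) gives $\|U^Tb_C\|\le\nu\rho$. Then (8) gives $\|Pb_C\|\le\xi\rho$. The other terms have norm $\lesssim\xi\rho$, because $\|Qu_C\|\le\xi\rho$ and $\|f_C\|\le\nu$.

*Fourth quantity.* The $C$-th coordinate of $f_C$ vanishes, so

$$u_C^T\Lambda(E)u_C-\gamma_C=(Qu_C)^TE(Qu_C)+2(Qu_C)^TB(e_C+f_C)+f_C^T\Gamma f_C.$$

Its absolute value is at most $2\xi^2\rho^2+4\sqrt r\,\xi\rho^2+\nu^2\rho^2\lesssim\xi\rho^2$.

For large $c_0$, we therefore have $\|E-\Lambda(E)\|_*\le\frac12\|E\|_*$ whenever $E$ is supported on compatible pairs. Put $E_0=E$, and let $E_{i+1}$ be $E_i-\Lambda(E_i)$ with its incompatible entries set to zero. The series $\widetilde E=\sum_i\Lambda(E_i)$ converges and agrees with $E$ at compatible pairs. Summing (10) gives $\widetilde E\succeq-6\|E\|_*G$. □

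*Proof of Lemma 3.* Lemma 1 gives $\|O\|\lesssim K$. It also shows that the entries of $OU$ have absolute value $\lesssim h/\sqrt K$, with absolute row sums $\lesssim\sqrt K$ and absolute column sums $\lesssim K^{3/2}$. Hence

$$\|U^TOe_a\|\lesssim\nu\sqrt K,\qquad \|Ou_C\|\lesssim\nu K.$$

By (8) and (9), every column of $O-QOQ=PO+QOP$ has norm $\lesssim\xi\sqrt K$.

*First and second quantities.* Write

$$E=\delta I-\delta UU^T+K(P-UU^T)+(O-QOQ)+(KUU^T-O-J).$$

The first term contributes $\delta\lesssim\xi K$, on the diagonal only. The next three have column norms $\lesssim\xi\sqrt K$.

The last term has entries of absolute value at most $r$ at compatible pairs. For $a\sim b$, it vanishes unless $a$ and $b$ lie in at least two common rich cliques. This happens at most $r^2h$ times per row. Its contribution is therefore $\lesssim\sqrt{hK}\le\xi K$.

*Third quantity.* The restriction of $((K+\delta)I-J)u_C$ to $C$ is $\delta u_C$. Thus

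$$\|(Eu_C)|_C\|\le(1+r)\delta+(K+\|O\|)\|Qu_C\|\lesssim\xi K\rho.$$

*Fourth quantity.* Since $\|U^Tu_C\|^2=1+\|f_C\|^2$,

$$|u_C^TEu_C|\le\delta\|f_C\|^2+(K+\|O\|)\|Qu_C\|^2\lesssim\xi K\rho^2.\qquad\square$$

## C. Congruences of the planar configuration

*Proof of Lemma 4.* The table lists the squared distances from $2$ in the first shape and from $1$ in the second. Here $\eta,\eta'\in\Omega$, and $\zeta,\zeta'$ range over the coset that defines the row.

| Set | First shape | Second shape |
|---|---|---|
| $S_1$ | $r_{1j}^2$ | $r_{1j}^2$ |
| $S_2$ | $1-2r_{2j}\operatorname{Re}(w_2\eta)+r_{2j}^2$ | $1-2r_{2j}\operatorname{Re}(\tau_0w_2\eta')+r_{2j}^2$ |
| $L_1$ | $5-4\operatorname{Re}\zeta$ | $5-4\operatorname{Re}\zeta'$ |
| $L_2$ | $8-8\operatorname{Re}\zeta$ | $2-2\operatorname{Re}\zeta'$ |
| $R$ | $(1-\operatorname{Re}\zeta)/2$ | $(1-\operatorname{Re}\zeta')/2$ |

By algebraic independence, values from different rows, or with different $j$, are distinct. In particular, the eleven polygons of each shape are disjoint.

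Equality in the $S_2$ row would force $\tau_0\in\Omega$ or $\tau_0w_2^2=\tau_2\in\Omega$. Equality in the $L_2$ row would make $\tau_2$ algebraic. In the $L_1$ and $R$ rows, equality forces $\zeta'=\zeta$. So a motion taking $2$ to $1$ can match only vertices in $S_1\cup L_1\cup R$.

Each such vertex determines one orientation-preserving and one orientation-reversing motion taking $2$ to $1$. There are three cases.

- For $S_1$, these motions are some $g^1_\zeta$ and some $f^1_{\zeta'}$. Indeed, since $-\tau_1\bar w_1=\tau_0w_1$, both families carry each of the four polygons onto its partner.
- For $L_1$, the reversing motion is $f^1_\zeta$. The preserving one has rotation factor algebraic over $\mathbb Q(\tau_1)$, so it is not in the family $g^1$.
- For $R$, the preserving motion is $g^1_\zeta$. The reversing one has coefficients algebraic over $\mathbb Q(\tau_0)$, so it is not in the family $f^1$.

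This proves the assertions about $f^1$ and $g^1$. Exchanging the two shapes gives the same construction with the indices $1,2$ interchanged and $\tau_0$ replaced by $-\bar\tau_0$. The new values of $w_1,w_2$ are $-\tau_0w_2$ and $\tau_0w_1$. The assertions about $f^2$ and $g^2$ follow.

Finally, exactly $2m$ motions carry a regular $m$-gon onto a congruent one. Each radius $r_{ij}$ occurs once in each shape. Hence a motion outside our list carries none of the eight polygons with these radii onto a polygon of the second shape. Distinct regular $m$-gons share at most two points, so such a motion matches at most $3m+8\cdot11\cdot2\le4m$ points. □
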